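\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}

\title{Online Influence Maximization with Local Observations\\ Across the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a decision maker who repeatedly seeds one node of an unknown random network, is rewarded with the number of nodes reached, and sees only a small part of each cascade. Earlier guarantees for this problem treat subcritical and supercritical networks separately and exclude the phase transition between them. We give guarantees that are uniform across the transition, for a broad class of sparse networks that may be directed and highly clustered. We prove that the ratio of the influences of two nodes is determined by the laws of their cascade sizes truncated at $K$, up to an error $\exp(-\Omega(K^{1/5}))$ and a term that vanishes polynomially in the size of the network. This gives a single algorithm for all regimes. It counts $O(\log^6T)$ nodes in each of $T$ rounds, and in large networks its $\alpha$-quantile regret is $\tO(c^*\sqrt{T/\alpha})$, where $c^*$ is the largest influence. With matching lower bounds, we obtain the minimax dependence on $T$, up to logarithms, for three kinds of feedback: $T$ for the degree of the seed, $T^{2/3}$ for the list of its neighbors, and $\sqrt T$ for a polylogarithmic count of the cascade.
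\end{abstract}

\section{Introduction}

The choice of a node from which information will travel far has been studied intensively since the work of Kempe, Kleinberg and Tardos \cite{KKT}. When the network is unknown, the choice has to be learned from experience, and in a large network one can rarely follow a cascade for more than a few steps.

We work in the sequential model that Olkhovskaya, Neu and Lugosi \cite{ONL} proposed for this situation. In each round a learner seeds one of $n$ nodes, a fresh random graph with independent edges is drawn, and the reward is the number of nodes reached from the seed. The learner gets only local feedback. The question of \cite{ONL} is whether this can be enough to maximize the expected reward, which is called the \emph{influence} of the seed. They showed that the degree of the seed is enough in Chung--Lu graphs and in certain stochastic block models, away from the critical point. They also noted that the degree can mislead, and suggested that slightly richer local feedback should work more widely.

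The same authors later took up this suggestion for graphs given by a bounded symmetric kernel, with the cascade size truncated at $K$ as feedback \cite{LNO}. For subcritical graphs they maximize the truncated size. For supercritical graphs they maximize the probability that the size exceeds $K$. The learner must be told the regime, and the critical case is excluded. The subcritical bounds deteriorate as the critical point is approached. In the supercritical case $K$ has to grow with $n$, a loss of locality that the authors explain they were unable to avoid.

There is a reason to expect trouble at the transition. In a critical Erd\H{o}s--R\'enyi graph, the influence of a node comes mostly from cascades of size about $n^{2/3}$, which occur with probability about $n^{-1/3}$. In a large network the learner will never start one. It must rank the nodes by an expectation that is carried by events it does not see.

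Our main result is that this can be done, at essentially the usual bandit rate, by counting only polylogarithmically many nodes per round. The underlying fact is that \emph{ratios} of influences are local quantities, with a stretched-exponential error that does not depend on the distance to criticality (Theorem~\ref{thm:local}). It holds whenever a bounded, irreducible system of weak ties is superposed on an arbitrary subcritical system of strong ties. So the network need not be symmetric or locally tree-like, and no limiting kernel is assumed. For this class, with $\alpha<1/4$ fixed and $n$ large, Theorems~\ref{thm:main}--\ref{thm:lower} give the following rates, up to powers of $\log T$.
\begin{center}
\begin{tabular}{lc}
\toprule
Feedback & Minimax regret divided by $c^*$\\
\midrule
Degree of the seed & $T$\\
List of the neighbors of the seed & $T^{2/3}$\\
Cascade size, truncated at $O(\log^6T)$ & $\sqrt T$\\
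The whole set of reached nodes & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}
We also show that the truncation level must be $\Omega(\log T)$ for the $\sqrt T$ rate.

Related work on online influence maximization either observes the whole cascade \cite{WKVV} or counts only the immediate neighbors in the reward \cite{CV}. For inhomogeneous random graphs, the giant component and the mean component size are described by branching processes \cite{BJR,JR}. Alimohammadi, Borgs and Saberi \cite{ABS22,ABS23} and van der Hofstad \cite{vdH} show that the giant component is local in much more general graphs. Their results have additive error $o(n)$, so they do not compare nodes whose influence is $o(n)$. Our method is to extrapolate an analytic function by a polynomial of logarithmic degree. This idea is familiar from approximate counting \cite{Bar} and numerical analysis \cite{DT}, and has relatives in the estimation of unseen species \cite{WY}. The obstacle here is that the natural generating function is singular at the transition. We remove the singularity by a change of variable that can itself be estimated from the data. Other borrowed tools are credited where they appear.

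Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:local} states the results that link local and global influence. The algorithm and the regret bounds are in Section~\ref{sec:alg}, and the upper bounds are proved in Section~\ref{sec:analysis}. Section~\ref{sec:disc} discusses the results. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $G$ be a random directed graph that contains each arc $(i,j)$ independently with an unknown probability $p_{ij}$. Write $C_i$ for the set of nodes reachable from $i$, including $i$. Let $c_i=\E|C_i|$ and $c^*=\max_ic_i$. If $p_{ij}=p_{ji}$, then $C_i$ has the law of the component of $i$ in the undirected graph with the same edge probabilities, because a search from $i$ examines each pair in at most one direction. The undirected model of \cite{ONL} is therefore a special case.

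In each round $t=1,\dots,T$:
\begin{enumerate}
\item the learner selects a seed $A_t\in V$;
\item an independent copy of $G$ is drawn;
\item the learner receives local feedback from this copy;
\item the learner earns the unobserved reward $|C_{A_t}|$.
\end{enumerate}
\emph{Degree feedback} is the number of out-neighbors of $A_t$, and \emph{neighbor feedback} is the set of these neighbors. \emph{$K$-censored feedback} is the number $\min(|C_{A_t}|,K)$, which can be found by a search that stops after $K$ nodes.

As in \cite{ONL}, we measure performance by the quantile regret. For $\alpha\in(0,1)$, let $c^*_\alpha$ be the $\lceil(1-\alpha)n\rceil$-th smallest influence, so that at least $\alpha n$ nodes have $c_i\ge c_\alpha^*$. Define
\[
R_T^\alpha=\E\sum_{t=1}^T(c^*_\alpha-c_{A_t}).
\]

We write $p_{ij}=1-(1-q_{ij})e^{-w_{ij}}$ with $q_{ij}\in[0,1]$ and $w_{ij}\ge0$. Thus $G$ is the union of independent \emph{strong} arcs, present with probabilities $q_{ij}$, and \emph{weak} arcs, present with probabilities $1-e^{-w_{ij}}$. The learner does not know this decomposition and cannot tell the two kinds of arcs apart. A network is \emph{$b$-admissible}, for a constant $b\ge2$, if it has a decomposition that satisfies the next two assumptions.

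\subsection{Weak ties}

\begin{assumption}\label{ass:weak}
The matrix $W=(w_{ij})$ has entries at most $b/n$, and for every $S\subseteq V$,
\[
\sum_{i\in S,\,j\notin S}w_{ij}\ge\frac{|S|(n-|S|)}{bn}.
\]
\end{assumption}

The upper bound is the sparsity condition of \cite{ONL}. The lower bound is a quantitative form of irreducibility. Both hold for every matrix with entries in $[1/(bn),b/n]$, but many entries may also be zero. Taking a single node or its complement for $S$ shows that all row and column sums of $W$ lie in $[1/(2b),b]$. Diagonal entries are allowed and do not affect the sets $C_i$.

\subsection{Strong ties}

Let $H_i$ be the set of nodes reachable from $i$ by strong arcs. Let $H_i^-$ be the set of nodes from which $i$ is reachable by strong arcs.

\begin{assumption}\label{ass:strong}
For every $i$, we have $\E e^{|H_i|/b}\le2$ and $\E e^{|H_i^-|/b}\le2$.
\end{assumption}

In particular, $\E|H_i|\le b$ and $\E|H_i^-|\le b$. The assumption says that strong ties alone do not carry information far. It holds trivially if there are none. It also allows households, overlapping small groups, and subcritical percolation on a lattice. Nothing is assumed about the regime of the whole graph $G$.

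\paragraph{Notation.} All networks are $b$-admissible unless we say otherwise. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $b$. For a vector $y$, we write $\|y\|$ for the maximum norm, $\bar y$ for the average entry, and $y(H)=\sum_{k\in H}y_k$. Inequalities between vectors hold entrywise. A vector is $\Theta(1)$ if all its entries lie between two positive constants. The indicator vector of $S$ is $\one_S$, and $\one=\one_V$.

\section{From local to global influence maximization}\label{sec:local}

The early part of a cascade is described by a branching process of the kind used for epidemics with two levels of mixing \cite{BN}. An individual of type $i$ draws an independent copy of $H_i$, called its \emph{group}. Each member $k$ of the group then produces a Poisson number of children of type $j$, with mean $w_{kj}$, independently for each $j$. Let $Z_i\le\infty$ be the sum of the sizes of all groups in the process started from type $i$. For $h>0$, define
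\[
M_i(h)=1-\E e^{-hZ_i}.
\]
In the language of percolation, this is the magnetization in a ghost field $h$ \cite{AB}. Censored feedback gives access to it when $h$ is not too small: Lemma~\ref{lem:coupling} in Appendix~\ref{app:bp} implies that, for $h\in(0,1]$,
\begin{equation}\label{eq:bias}
\Bigl|\E\bigl[1-e^{-h\min(|C_i|,K)}\bigr]-M_i(h)\Bigr|\le e^{-hK}+O\Bigl(\frac1{h^2n}\Bigr).
\end{equation}
Influence is governed by the opposite limit, $h\downarrow0$. Our first proposition gives one formula for all regimes.

\begin{proposition}\label{prop:global}
Fix a reference node $o$. The limits $x_i^*=\lim_{h\downarrow0}M_i(h)/M_o(h)$ exist, and $x^*=\Theta(1)$. There is a positive number $\Lambda=O(c^*)$ such that
\[
|c_i-\Lambda x_i^*|=O(c^*n^{-1/25})\qquad\text{for all }i\in V.
\]
\end{proposition}

It remains to get from moderate $h$ to $h=0$. Consider the Erd\H{o}s--R\'enyi graph with mean degree $\lambda$, where $1-M=e^{-h-\lambda M}$. At $\lambda=1$ we have $M\sim\sqrt{2h}$, so $M$ is not analytic at $h=0$. However, $h/M=-\log(1-M)/M-\lambda$ is an analytic function of $M$, whatever the value of $\lambda$. We will show that this persists in every admissible network: both $h/M_o$ and $M_i/M_o$ are uniformly analytic functions of $s=M_o$. Algorithm~\ref{alg:ext} fits polynomials to these two functions. It then follows them towards $h=0$, which is reached when either $s$ or $h/s$ vanishes.

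\begin{algorithm}[ht]
\caption{\textsc{Extrapolate}}\label{alg:ext}
\textbf{Parameters:} Positive integers $d,J$. Set $h_j=(j/J)^2$ for $j=1,\dots,J$.\\
\textbf{Input:} Positive estimates $\wh s_j$ of $M_o(h_j)$ and $\wh m_j$ of $M_i(h_j)$.
\begin{enumerate}
\item Find a polynomial $U$ of degree at most $d$ that minimizes $\max_j|U(\wh s_j)-h_j/\wh s_j|$.
\item Find a polynomial $X$ of degree at most $d$ that minimizes $\max_j|X(\wh s_j)-\wh m_j/\wh s_j|$.
\item Let $\wh s$ be the largest $s\in[0,\wh s_1]$ with $U(s)\le0$, or $\wh s=0$ if there is none.
\item Return $\wh x_i=X(\wh s)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:ext}
There is an integer $L=L(b)$ with the following property. Suppose that $J\ge Ld^2$, that every input of \textsc{Extrapolate} has error at most $\varepsilon$, and that
\[
\eta:=LJ\bigl(J^2\varepsilon+e^{-d/L}\bigr)\le1.
\]
Then $|\wh x_i-x_i^*|\le\eta$.
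\end{proposition}

The propositions are proved in Appendices~\ref{app:global} and~\ref{app:ext}, using the properties of the branching process developed in Appendix~\ref{app:bp}. Together they show that relative influence is local.

\begin{theorem}\label{thm:local}
For every $K\ge K_0(b)$ there is a function $f_K$, depending only on $K$ and $b$, such that in every $b$-admissible network with $n\ge K^3$, and for all nodes $i,o$,
\[
\Bigl|\frac{c_i}{c_o}-f_K(\nu_i,\nu_o)\Bigr|=O\bigl(e^{-\Omega(K^{1/5})}+n^{-1/25}\bigr).
\]
Here $\nu_i$ is the law of $\min(|C_i|,K)$.
\end{theorem}
\begin{proof}
Take $d=\lfloor(K/L^2)^{1/5}\rfloor$ and $J=Ld^2$, so that $h_jK\ge d$. Let $f_K$ be the output of \textsc{Extrapolate} on the exact expectations in \eqref{eq:bias}. Then $\varepsilon=e^{-d}+O(J^4/n)$ and $J=O(n^{2/15})$. Hence $\eta=O(e^{-\Omega(d)}+n^{-1/15})$, which is at most $1$ if $K_0$ is large. Since $n$ is then large too, Proposition~\ref{prop:global} gives $\Lambda=\Theta(c^*)$ and $c_i/c_o=x_i^*+O(n^{-1/25})$.
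\end{proof}

\section{Algorithm and main results}\label{sec:alg}

Following \cite{ONL}, the learner restricts itself to a random set $V_0$, obtained by drawing $m=\lceil(\log T)/\alpha\rceil$ nodes uniformly and independently. On $V_0$ it runs a standard phased elimination scheme (see \cite{LS}), with \textsc{Extrapolate} in place of empirical means. For $T\ge3$, set
\[
g=\lceil\log\log T\rceil,\qquad d=g\lceil\log T\rceil,\qquad J=gd^2,\qquad K=dJ^2,\qquad N_r=4^rdJ^6 .
\]
Thus $K=O(\log^6T)$ and $N_0=O(\log^{14}T)$. The slowly growing factor $g$ spares the learner from knowing $b$.

\begin{algorithm}[ht]
\caption{\textsc{Local-Elimination}$(V_0)$}\label{alg:elim}
\textbf{Initialization:} All nodes of $V_0$ are active.\\
\textbf{For} $r=1,2,\dots$, \textbf{repeat} until $T$ rounds have been played:
\begin{enumerate}
\item Seed each active node $N_r$ times, and record the $K$-censored sizes $Y$.
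\item For each active node and each $j\le J$, compute the average of $1-e^{-h_jY}$ over these observations.
\item Let $o$ be the first active node. Apply \textsc{Extrapolate} to these averages to obtain $\wh x_i$ for each active $i$.
\item Deactivate every $i$ with $\wh x_i<\max_{k\text{ active}}\wh x_k-2^{1-r}$.
\end{enumerate}
\end{algorithm}

Write $\Delta_{\alpha,i}=c^*_\alpha-c_i$. The following theorem is our main guarantee.

\begin{theorem}\label{thm:main}
In every $b$-admissible network with $n\ge T$, the regret of \textsc{Local-Elimination} satisfies both
\[
R_T^\alpha=O\Biggl(\E\sum_{i\in V_0:\,\Delta_{\alpha,i}>0}\frac{(c^*)^2\log^{14}T}{\Delta_{\alpha,i}}+c^*+c^*Tn^{-1/25}\Biggr)
\]
and
\[
R_T^\alpha=O\Bigl(c^*\sqrt{T/\alpha}\,\log^8T+c^*Tn^{-1/25}\Bigr).
\]
\end{theorem}

Because $K$ is so small, a learner that sees only the neighbors of the seed can afford to assemble censored observations over several rounds.

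\begin{theorem}\label{thm:nbr}
There is an algorithm with neighbor feedback such that, in every $b$-admissible network with $n\ge T$,
\[
R_T^\alpha=O\bigl(c^*\alpha^{-1/3}T^{2/3}\log^7T+c^*Tn^{-1/25}\bigr).
\]
\end{theorem}

The last theorem shows that both powers of $T$ are optimal, and that neither the degree nor a constant censoring level is sufficient.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $\alpha<1/4$ and $T\ge1$. For every algorithm there are $20$-admissible undirected networks, with arbitrarily many nodes, in which
\begin{enumerate}
\item $R_T^\alpha\ge\kappa c^*T$, if the algorithm has degree feedback;
\item $R_T^\alpha\ge\kappa c^*T^{2/3}$, if it has neighbor feedback;
\item $R_T^\alpha\ge\kappa c^*\sqrt T$, even if it observes the whole set $C_{A_t}$;
\item $R_T^\alpha\ge\kappa c^*2^{-K}T$, if it has $K$-censored feedback, for any given $K\ge3$.
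\end{enumerate}
In the first three cases the networks are block models with four communities.
\end{theorem}

\section{Analysis}\label{sec:analysis}

We now deduce Theorems~\ref{thm:main} and~\ref{thm:nbr} from the two propositions. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Since $R_T^\alpha\le c^*T$, we may assume that $T$ exceeds any given constant depending on $b$. The first step is to bound the error in a single phase.

\begin{lemma}\label{lem:phase}
Let $n\ge T\ge T_0(b)$ and $4^r\le T$. Given $N_r$ independent $K$-censored observations at each of $i$ and $o$, the estimate of Algorithm~\ref{alg:elim} satisfies $|\wh x_i-x_i^*|\le2^{-r}$ with probability at least $1-T^{-3}$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, each of the $2J$ averages is within $2^{-r}/(2LJ^3)$ of its expectation, except with probability $2e^{-d/(2L^2)}$. Since $d/\log T\to\infty$, the total failure probability is at most $T^{-3}$ for large $T$. Outside this event, \eqref{eq:bias} lets us apply Proposition~\ref{prop:ext} with
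\[
\eta\le2^{-r-1}+LJ^3\bigl(e^{-d}+O(J^4/T)\bigr)+LJe^{-d/L}.
\]
For large $T$ we have $J\ge Ld^2$, and the last two terms sum to at most $T^{-1/2}/2\le2^{-r-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $V_0$ contains a node of influence at least $c^*_\alpha$, except with probability $(1-\alpha)^m\le1/T$. Each phase uses fresh observations, and at most $T$ estimates are computed. So all estimates are as accurate as Lemma~\ref{lem:phase} asserts, except with probability $T^{-2}$. These two failure events contribute $O(c^*)$ to the regret. Assume that neither occurs.

Changing $o$ multiplies $x^*$ by a positive scalar, so one node $i^\circ$ maximizes $x^*$ over $V_0$ for every choice of $o$. This node is never deactivated. A node $i$ that survives phase $r$ therefore has $x^*_{i^\circ}-x_i^*\le2^{2-r}$. Proposition~\ref{prop:global} gives
\begin{equation}\label{eq:gap}
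\Delta_{\alpha,i}\le\max_{k\in V_0}c_k-c_i\le L'c^*\bigl(2^{-r}+n^{-1/25}\bigr)
\end{equation}
for a constant $L'\ge1$. This also holds trivially for $r=0$.

Nodes with $\Delta_{\alpha,i}\le2L'c^*n^{-1/25}$ contribute $O(c^*Tn^{-1/25})$ in total. Any other node is played in phase $r$ only if $2^{r-1}\le2L'c^*/\Delta_{\alpha,i}$. It is thus played $O(N_0(c^*/\Delta_{\alpha,i})^2)$ times, which proves the first bound.

For the second bound, split the latter nodes according to whether $\Delta_{\alpha,i}\le c^*\sqrt{mN_0/T}$. Each of the two classes contributes $O(c^*\sqrt{mN_0T})$, and $mN_0=O(\alpha^{-1}\log^{15}T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nbr}]
To sample $\min(|C_i|,K)$, run a breadth-first search from $i$. Whenever the search needs the out-neighbors of a node, seed that node in a new round. Each node is expanded at most once, and the out-neighborhoods in $G$ are independent. So this gives an exact sample in at most $K$ rounds.

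Let $r$ be the largest integer with $8^rmKN_0\le T$. If $r<1$, the claimed bound follows from $R_T^\alpha\le c^*T$. Otherwise collect $N_r$ samples for each node of $V_0$, which takes at most $2^{-r}T$ rounds. Then play a node with the largest estimate in all remaining rounds. As above, this node satisfies \eqref{eq:gap} with probability $1-O(1/T)$. The regret is $O(c^*T(2^{-r}+n^{-1/25}))$. Finally, $2^{-r}\le2(mKN_0/T)^{1/3}$ and $mKN_0=O(\alpha^{-1}\log^{21}T)$.
\end{proof}

\section{Discussion}\label{sec:disc}

We close with comments on the scope of the results and on what remains open.

\paragraph{Dependence on graph parameters.} The worst-case bounds are proportional to $c^*$, whether this is bounded, linear in $n$, or anywhere in between. The constants depend on the network only through $b$. They are large, and we make no claim of practical efficiency. The term $c^*Tn^{-1/25}$ is an explicit and uniform version of the requirement in \cite{ONL,LNO} that $n$ be large. It is dominated by the $\sqrt T$ term once $n\ge T^{13}$. We have not optimized the exponent $1/25$.

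\paragraph{Tightness of the bounds.} The powers of $T$ are optimal over the admissible class. We have not proved optimality in $\alpha$. By Theorem~\ref{thm:lower}, regret $\tO(c^*\sqrt T)$ requires $K\ge(\frac12-o(1))\log_2T$, while our algorithm uses $K=(\log T)^{5+o(1)}$. The right power of the logarithm is unknown.

\paragraph{The assumptions.} The cut condition in Assumption~\ref{ass:weak} cannot simply be dropped. Take three disjoint Erd\H{o}s--R\'enyi graphs of mean degree $2$, on $n/2$, $n/4$ and $n/4$ randomly labeled nodes. For fixed $K$, the censored sizes have the same limiting law at every node, but the nodes of the large block have asymptotically twice the influence of the others. Censored feedback then gives linear regret.

Our assumptions exclude power-law degrees. The exponential moments are what makes the analytic continuation possible, and it would be interesting to know how much must be observed without them. We also leave open the question from \cite{ONL} of describing exactly the networks in which the degree alone suffices.

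\begin{thebibliography}{99}\small
\bibitem{AB} M. Aizenman and D. Barsky. Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.}, 108, 1987.
\bibitem{ABS22} Y. Alimohammadi, C. Borgs, and A. Saberi. Algorithms using local graph features to predict epidemics. In \emph{SODA}, 2022.
\bibitem{ABS23} Y. Alimohammadi, C. Borgs, and A. Saberi. Locality of random digraphs on expanders. \emph{Ann. Probab.}, 51, 2023.
\bibitem{BN} F. Ball and P. Neal. A general model for stochastic SIR epidemics with two levels of mixing. \emph{Math. Biosci.}, 180, 2002.
\bibitem{Bar} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{BJR} B. Bollob\'as, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms}, 31, 2007.
\bibitem{BBCL} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.
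\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CV} A. Carpentier and M. Valko. Revealing graph bandits for maximizing local influence. In \emph{AISTATS}, 2016.
\bibitem{CR} M. Crandall and P. Rabinowitz. Bifurcation from simple eigenvalues. \emph{J. Funct. Anal.}, 8, 1971.
\bibitem{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{vdH} R. van der Hofstad. The giant in random graphs is almost local. arXiv:2103.11733, 2021.
\bibitem{JR} S. Janson and O. Riordan. Susceptibility in inhomogeneous random graphs. \emph{Electron. J. Probab.}, 17, 2012.
\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
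\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LNO} G. Lugosi, G. Neu, and J. Olkhovskaya. Learning to maximize global influence from local observations. arXiv:2109.11909, 2021.
\bibitem{ONL} J. Olkhovskaya, G. Neu, and G. Lugosi. Online influence maximization with local observations. arXiv:1805.11022, 2018.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{Sel} T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.}, 20, 1983.
\bibitem{WKVV} Z. Wen, B. Kveton, M. Valko, and S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. In \emph{NeurIPS}, 2017.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.
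\end{thebibliography}

\appendix

\section{Multi-type branching processes}\label{app:bp}

We first compare the process of Section~\ref{sec:local} with the graph. We then study its fixed-point equation, with estimates that are uniform in $n$ and in the distance to criticality.

\begin{lemma}[Coupling]\label{lem:coupling}
For all $i$ and all integers $k\ge1$,
\[
0\le\PP(Z_i\ge k)-\PP(|C_i|\ge k)\le b^2k^2/n .
\]
Consequently, $|\E[1-e^{-h|C_i|}]-M_i(h)|=O(1/(h^2n))$ for $h\in(0,1]$.
\end{lemma}
\begin{proof}
Give each node a stack of independent copies of its strong out-arcs, and a stack of independent copies of its Poisson weak out-arcs. Build $G$ from the first copies. Build the branching process by always using the next unused copy. Group members produce their children one member at a time, each during one unit of time. A child's group is drawn as soon as the child is born.

If $Z_i<\infty$, the set of nodes that appear in groups is closed under the arcs of $G$. Hence $|C_i|\le Z_i$.

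Stop the process when the total size of the groups reaches $k$ or the process dies out. This takes at most $k$ units of time. Before then, the set $S$ of nodes that have appeared has fewer than $k$ elements. Children whose groups meet $S$ are born at rate at most
\[
\frac bn\sum_j\PP(H_j\cap S\ne\emptyset)\le\frac bn\sum_{v\in S}\E|H_v^-|\le\frac{b^2k}n.
\]
So with probability at least $1-b^2k^2/n$ the groups drawn are disjoint. In that case only first copies were used, and $Z_i\ge k$ implies $|C_i|\ge k$.

The last claim follows by summing against the weights $e^{-h(k-1)}-e^{-hk}$.
\end{proof}

The cut condition enters through the next lemma.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $v\ge0$ satisfy $Wv\le av+\varepsilon\one$, where $a=O(1)$ and $a,\varepsilon\ge0$. Then $\bar v=O(\min_iv_i+\varepsilon)$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon>0$. Let $\tau_0=\min_iv_i+\varepsilon$. For $\tau\ge\tau_0$, let $S_\tau=\{i:v_i\le\tau\}$, which is nonempty, and let $\beta(\tau)=1-|S_\tau|/n$. Put $D=8(a+1)b^3$.

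Each $i\in S_\tau$ has $(Wv)_i\le(a+1)\tau$, so $\sum_{j\notin S_{D\tau}}w_{ij}\le(a+1)/D$. Apply Assumption~\ref{ass:weak} to $S_\tau$ and divide by $|S_\tau|$. This gives
\[
\frac{\beta(\tau)}b\le b\bigl(\beta(\tau)-\beta(D\tau)\bigr)+\frac1{8b^3}.
\]
As long as $\beta(\tau)>1/(4b^2)$, multiplying $\tau$ by $D$ therefore decreases $\beta$ by at least $1/(8b^4)$. Hence $\beta(\tau)\le1/(4b^2)$ for some $\tau=O(\tau_0)$. For this $\tau$ and every $j$, we have $\sum_{i\in S_\tau}w_{ij}\ge1/(2b)-b\beta(\tau)\ge1/(4b)$. Thus
\[
\frac{n\bar v}{4b}\le\sum_{i\in S_\tau}(Wv)_i\le n(a+1)\tau.\qedhere
\]
\end{proof}

The linearized fixed-point equation is singular at criticality. The next lemma shows that it is uniformly well conditioned once the coordinate $o$ is held fixed.

\begin{lemma}[Maximum principle]\label{lem:linear}
Let $B$ be a nonnegative matrix with diagonal entries $\Omega(1)$ and row sums $O(1)$. Suppose that $BWx\le x$ for some vector $x=\Theta(1)$. Let $\xi\in\mathbb R^V$ have $\xi_o=0$, and put $\zeta=\xi-BW\xi$. Then
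\[
\min_i\zeta_i\le0\le\max_i\zeta_i\qquad\text{and}\qquad\|\xi\|=O(\|\zeta\|).
\]
In particular, if $\zeta=f+\lambda a$ with $\lambda\in\mathbb R$ and a vector $a=\Theta(1)$, then $|\lambda|+\|\xi\|=O(\|f\|)$.
\end{lemma}
\begin{proof}
Let $\mu=\max_i\xi_i/x_i$, which is nonnegative because $\xi_o=0$. The vector $v=\mu x-\xi$ is nonnegative and vanishes at some node $i$. Moreover,
\[
0\le BWv=\mu BWx-\xi+\zeta\le v+\zeta.
\]
At the node $i$ this gives $\zeta_i\ge0$. Since $B$ has diagonal entries $\Omega(1)$, it also lets us apply Lemma~\ref{lem:harnack}, which gives $\bar v=O(\|\zeta\|)$. At the node $o$,
\[
\mu(BWx)_o=(BWv)_o-\zeta_o=O(\bar v+\|\zeta\|).
\]
As $(BWx)_o=\Omega(1)$, we get $\mu=O(\|\zeta\|)$. Applying the same argument to $-\xi$ proves the first two claims. For the last one, $\zeta$ cannot be strictly of one sign, so $|\lambda|\min_ia_i\le\|f\|$, and therefore $\|\zeta\|=O(\|f\|)$.
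\end{proof}

We turn to the fixed-point equation. Let $\psi(s,r)=(1-e^{-sr})/s=r\int_0^1e^{-srt}\,dt$, which is an entire function of $(s,r)$. Define
\[
\Phi_i(y)=1-\E e^{-y(H_i)},\qquad \Psi_i(s,y)=\E\,\psi(s,y(H_i)),
\]
so that $\Phi(sy)=s\Psi(s,y)$. The map $\Phi$ is increasing and $b$-Lipschitz on nonnegative vectors. Since $i\in H_i$,
\begin{equation}\label{eq:phi}
\frac{y}{b+2}\le\Phi(y)\le b\|y\|\one\qquad\text{for }0\le y\le(b+1)\one.
\end{equation}
Conditioning on the first group and its children gives $M=\Phi(h\one+WM)$. In the variables
\[
s=M_o(h),\qquad x=M(h)/s,\qquad u=h/s,
\]
this equation reads
\begin{equation}\label{eq:fp}
x=\Psi(s,u\one+Wx),\qquad x_o=1.
\end{equation}

We will linearize \eqref{eq:fp} as follows. For $s\in[0,1]$ and vectors $y,y'=\Theta(1)$, we have $\Psi(s,y')-\Psi(s,y)=B(y'-y)$, where
\begin{equation}\label{eq:B}
B_{ik}=\E\Bigl[\one_{\{k\in H_i\}}\int_0^1e^{-s((1-t)y+ty')(H_i)}\,dt\Bigr].
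\end{equation}
For $y'=y$, this is the Jacobian of $\Psi$ in $y$. The row sums of $B$ are at most $b$, and its diagonal entries are $\Omega(1)$ by Jensen's inequality. Dropping $ty'$ from the exponent shows that $By\le\Psi(s,y)$. So if $x=\Theta(1)$ and $u\ge0$ solve \eqref{eq:fp} and $y=u\one+Wx$, then $BWx\le By\le x$, and Lemma~\ref{lem:linear} applies to $B$. Finally, $-\partial_s\psi(s,r)=\int_0^rte^{-st}\,dt$, so for $s\in[0,1]$ and $y=\Theta(1)$,
\begin{equation}\label{eq:ds}
-\partial_s\Psi(s,y)=\Theta(1).
\end{equation}

The function $M_o$ is continuous and strictly increasing, because $\PP(Z_o<\infty)>0$. It maps $(0,1]$ onto $(s_*,s_+]$, where $s_*=\PP(Z_o=\infty)$ and $s_+=M_o(1)$. We may therefore regard $x$ and $u$ as continuous functions of $s$. Parametrizing a branch of solutions by its amplitude is a classical device of bifurcation theory \cite{CR}. What we need is a version with uniform constants.

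\begin{lemma}[Uniform analyticity]\label{lem:curve}
Let $I=[s_*,s_+]$. There is $\delta=\Omega(1)$ such that the following hold.
\begin{enumerate}
\item The functions $x$ and $u$ extend holomorphically to the complex $\delta$-neighborhood of $I$. There they and their first derivatives are $O(1)$. On $I$ we have $x=\Theta(1)$.
\item At real points of this neighborhood, $u'=\Omega(1)$.
\item We have $|I|=\Omega(1)$, and $s$ is an $O(1)$-Lipschitz function of $\sqrt h\in[0,1]$.
\item The values $x^*=x(s_*)$ and $u_*=u(s_*)$ solve \eqref{eq:fp} at $s_*$. They satisfy $u_*\ge0$ and $s_*u_*=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h\in(0,1]$. By \eqref{eq:phi}, $h\one+WM\le(b+2)M$. Together with Lemma~\ref{lem:harnack}, this gives $h+\bar M=O(\min_iM_i)$. Also $\|M\|\le b(h+b\bar M)$. Hence $x=\Theta(1)$, $u=O(1)$ and $u\one+Wx=\Theta(1)$.

Fix a point $(s_0,x_0,u_0)$ of the curve. Consider $F(s,x,u)=x-\Psi(s,u\one+Wx)$ for complex arguments with $x_o=1$. On a ball of radius $\Omega(1)$ around the point, in the maximum norm, the vector $y=u\one+Wx$ satisfies $\|y\|=O(1)$ and $\operatorname{Re}(sy_k)\ge-1/(2b)$ for all $k$. There
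\[
|\Psi_i(s,y)|\le\|y\|\,\E\bigl[|H_i|e^{|H_i|/(2b)}\bigr]=O(1).
\]
By Cauchy's estimates, the first two derivatives of $F$ have operator norm $O(1)$ on the ball of half the radius. These bounds do not depend on the dimension.

The derivative of $F$ in $(x,u)$ at the point is the map
\[
A(\xi,\lambda)=\xi-BW\xi-\lambda B\one,\qquad\xi_o=0,
\]
between spaces of dimension $n$, where $B$ is the Jacobian from \eqref{eq:B}. Lemma~\ref{lem:linear}, applied to real and imaginary parts, gives $\|A^{-1}\|=O(1)$. So there is $\delta=\Omega(1)$ such that, for $|s-s_0|<\delta$, the map $(x,u)\mapsto(x,u)-A^{-1}F(s,x,u)$ is a $\frac12$-contraction of a fixed ball of radius $\Omega(1)$ around $(x_0,u_0)$. Its fixed point is bounded. It is holomorphic in $s$, as a uniform limit of iterates. By uniqueness and continuity, it agrees with the curve near $s_0$.

The curve is thus real analytic, and each of its Taylor series converges to a bounded function on a disc of radius $\delta$. By the identity theorem these functions agree on overlaps. After halving $\delta$, Cauchy's estimates bound their first two derivatives. This proves claim 1. Claim 4 follows by continuity, since $su(s)=h\downarrow0$ as $s\downarrow s_*$.

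Differentiating \eqref{eq:fp} on $I$ gives $x'-BWx'=u'B\one+\partial_s\Psi$, with $x_o'=0$. By Lemma~\ref{lem:linear}, some entry of the right-hand side is nonnegative. So \eqref{eq:ds} gives $u'=\Omega(1)$ on $I$. As $u''=O(1)$, claim 2 follows after decreasing $\delta$ once more.

The function $h=su(s)$ goes from $0$ to $1$ on $I$ and has derivative $O(1)$, so $|I|=\Omega(1)$. Finally, the inequality of arithmetic and geometric means gives
\[
\frac{d\sqrt h}{ds}=\frac{u+su'}{2\sqrt{su}}\ge\sqrt{u'}=\Omega(1).\qedhere
\]
\end{proof}

Write $y^*=u_*\one+Wx^*$, so that $x^*=\Psi(s_*,y^*)$. For $R\subseteq V$, let $\sigma(R)=\Phi_o(W\one_R)$. The last lemma of this section shows that an approximate fixed point at $h=0$ must point in the direction of $y^*$.

\begin{lemma}[Stability]\label{lem:stable}
Let $|R|=t\ge1$ and $Y=W\one_R$. If $\|Y-W\Phi(Y)\|\le\varepsilon t/n$, then
\[
|\sigma(R)-s_*|=O(\varepsilon)\qquad\text{and}\qquad\|Y-\sigma(R)y^*\|=O(\varepsilon t/n).
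\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(R)$. We have $\|Y\|\le bt/n$, $\bar Y\ge t/(2bn)$ and $\sigma\le\min(1,b^2t/n)$. So the claims are trivial unless $\varepsilon$ is below a small constant, which we now assume.

By \eqref{eq:phi}, $WY\le(b+2)(Y+(\varepsilon t/n)\one)$. Lemma~\ref{lem:harnack} then gives $\min_iY_i=\Omega(t/n)$. Hence $\sigma=\Theta(t/n)$ and $y':=Y/\sigma=\Theta(1)$. The vector $x':=\Psi(\sigma,y')=\Phi(Y)/\sigma$ satisfies $x_o'=1$ and $\|y'-Wx'\|=O(\varepsilon)$. With $\xi=x'-x^*$, we get
\begin{equation}\label{eq:ydiff}
y'-y^*=W\xi-u_*\one+O(\varepsilon).
\end{equation}
By \eqref{eq:ds}, $\Psi(\sigma,y')-\Psi(s_*,y')=-(\sigma-s_*)a$ for a vector $a=\Theta(1)$. Let $B$ be the matrix \eqref{eq:B} for $s_*,y^*,y'$. Then $\xi=-(\sigma-s_*)a+B(y'-y^*)$, and so
\[
\xi-BW\xi=-\bigl[(\sigma-s_*)a+u_*B\one\bigr]+O(\varepsilon).
\]
The two terms in brackets cannot cancel: if $u_*>0$, then $s_*=0$ and $\sigma-s_*>0$. The bracket is therefore $\pm(|\sigma-s_*|+u_*)$ times a $\Theta(1)$ vector. Lemma~\ref{lem:linear} gives $|\sigma-s_*|+u_*+\|\xi\|=O(\varepsilon)$. Now \eqref{eq:ydiff} gives $\|y'-y^*\|=O(\varepsilon)$, as required.
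\end{proof}

\section{The proof of Proposition~\ref{prop:global}}\label{app:global}

The claims about $x^*$ are in Lemma~\ref{lem:curve}. The coupling of Lemma~\ref{lem:coupling} does not reach the large cascades that determine $c_i$ near and above the critical point. We handle those by looking backwards from a target node, as in \cite{BN,BBCL}. The proof has three steps:
\begin{itemize}
\item the set of nodes that reach a given target is an approximate fixed point (Lemma~\ref{lem:lln});
\item hence $c$ is nearly proportional to $x^*$ whenever the average influence $\bar c$ is large (Lemma~\ref{lem:large});
\item in the remaining case, the coupling is accurate enough.
\end{itemize}

We may assume that $n$ is large, since otherwise $\Lambda=c^*$ works. In this appendix, $\tO(\cdot)$ hides fixed powers of $\log n$. Let $\ell=\lceil5b\log n\rceil$. Let $\mathcal G$ be the event that all the sets $H_k$ and $H_k^-$ have at most $\ell$ elements. By Assumption~\ref{ass:strong}, $\PP(\mathcal G^c)\le4n^{-4}$.

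For $H\subseteq V$ and $z\in V$, let $R_z^H$ be the set of nodes that reach $z$ after all arcs with tail in $H$ are deleted. Let $R_z=R_z^\emptyset$. Since $\sum_z|R_z|=\sum_i|C_i|$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1n\sum_z\E|R_z|^{3/4}\le\bar c^{\,3/4}.
\end{equation}

\begin{lemma}\label{lem:lln}
Fix $z$ and $H$ with $|H|\le\ell$. With probability $1-O(n^{-3})$, the set $R=R_z^H$ and the vector $Y=W\one_R$ satisfy $\|Y-W\Phi(Y)\|=\tO(|R|^{3/4}/n)$.
\end{lemma}
\begin{proof}
\emph{Step 1: thresholds.} We use Sellke's construction \cite{Sel}. Let $\theta_v$, $v\in V$, be standard exponential variables, independent of each other and of the strong arcs. Put $S_0=\emptyset$. Let $S_{r+1}$ be the set of nodes that reach
\[
\{z\}\cup\{v\notin H:\theta_v\le(W\one_{S_r})_v\}
\]
by undeleted strong arcs. Condition on the strong arcs and on $S_0,\dots,S_r$, with $r\ge1$. By memorylessness, the nodes $v\notin S_r\cup H$ belong to the displayed set independently, with probabilities $1-\exp(-\sum_{j\in S_r\setminus S_{r-1}}w_{vj})$. This is the probability of a weak arc from $v$ into $S_r\setminus S_{r-1}$. So the sets $S_r$ evolve like a backward search from $z$, and we may take $R$ to be their increasing limit.

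For $y\ge0$, define
\[
N(y)=\{k:\theta_v\le y_v\text{ for some }v\in H_k\},
\]
so that $\PP(k\in N(y))=\Phi_k(y)$. If $H_k$ avoids $H\cup\{z\}$, then $k\in R$ if and only if $k\in N(W\one_R)$. On $\mathcal G$ there are at most $\ell(\ell+1)$ other nodes $k$. It thus suffices to show that, with probability $1-O(n^{-3})$, \emph{every} nonempty set $S$ satisfies
\begin{equation}\label{eq:uniform}
\|W\one_{N(W\one_S)}-W\Phi(W\one_S)\|=\tO(|S|^{3/4}/n).
\end{equation}

\emph{Step 2: a net.} We use Maurey's sampling argument \cite{Pis}. Fix $t\in\{1,\dots,n\}$, and put $q=\lceil\sqrt t\,\rceil$ and $\gamma=\ell t^{3/4}/n$. If $|S|=t$, sample $j_1,\dots,j_q$ uniformly from $S$. By Hoeffding's inequality and a union bound over the coordinates, with positive probability the vector $y^\circ=(t/q)\sum_rW\one_{\{j_r\}}$ is within $\gamma$ of $W\one_S$. Then
\[
(y^\circ-\gamma\one)_+\le W\one_S\le y^\circ+\gamma\one.
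\]
For each $t$ there are at most $2n^q$ such bounding vectors $y$, and they satisfy $\|y\|\le2\ell t/n$. The map $N$ is increasing and $W\Phi$ is $O(1)$-Lipschitz. So it is enough to prove the estimate in \eqref{eq:uniform} with each bounding vector in place of $W\one_S$.

Fix such a $y$, and let $a\in[0,1]^V$ be a row of $(n/b)W$. Put $Q=\sum_{k\in N(y)}a_k$. By a union bound over $t$, $y$ and $a$, it suffices to show that $|Q-\E Q|=\tO(t^{3/4})$ on $\mathcal G$, outside an event of probability $O(n^{-q-5})$. Note that $\log(n^{q+5})=\tO(\sqrt t)$.

\emph{Step 3: concentration.} We use the Bernstein and bounded-differences inequalities \cite{BLM}. Condition on strong arcs for which $\mathcal G$ holds. The conditional mean of $Q$ is
\[
Q'=\sum_ka_k\bigl(1-e^{-y(H_k)}\bigr)\le n\ell\|y\|=\tO(t).
\]
Each $H_k$ meets $H_{k'}$ for fewer than $\ell^2$ other nodes $k'$. So $V$ splits into $\ell^2$ classes within which the sets $H_k$ are disjoint. Within a class the terms of $Q$ are independent and lie in $[0,1]$. Bernstein's inequality for each class gives, with the required probability,
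\[
|Q-Q'|=\tO\bigl((t\cdot\sqrt t)^{1/2}+\sqrt t\bigr)=\tO(t^{3/4}).
\]

Next, $Q'$ is a function of the $n$ independent strong out-neighborhoods. If two configurations in $\mathcal G$ differ at $r$ nodes, then at most $r\ell$ of the sets $H_k$ differ, and each corresponding term changes by at most $\ell\|y\|$. So on $\mathcal G$ the function $Q'$ is Lipschitz in the Hamming distance, with constant $\ell^2\|y\|=\tO(t/n)$. Extend it from $\mathcal G$ to a function $Q''$ on all configurations, with the same Lipschitz constant and with values in $[0,n]$. The bounded-differences inequality gives, with the required probability,
\[
|Q''-\E Q''|=\tO\bigl((t/n)(n\sqrt t)^{1/2}\bigr)=\tO(t^{3/4}),
\]
where we used $t\le n$. Finally, $|\E Q''-\E Q|\le n\PP(\mathcal G^c)\le1$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\Lambda=\sum_z\E\,\sigma(R_z)$. Then $c_i=\Lambda x_i^*+\tO(\bar c^{\,3/4})$ for all $i$.
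\end{lemma}
\begin{proof}
The event $\{H_i=H\}$ depends only on the strong arcs with tail in $H$, and it implies that none of them leaves $H$. On this event, $i$ reaches a node $z\notin H$ exactly when some weak arc goes from $H$ to $R_z^H$. The set $R_z^H$ depends only on arcs with tail outside $H$. Therefore
\begin{equation}\label{eq:cavity}
c_i=\sum_H\PP(H_i=H)\Bigl(|H|+\sum_{z\notin H}\E\bigl[1-e^{-Y_z^H(H)}\bigr]\Bigr),\qquad Y_z^H=W\one_{R_z^H}.
\end{equation}

Fix a deterministic $H$ with $|H|\le\ell$. By Lemmas~\ref{lem:lln} and~\ref{lem:stable}, with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:typical}
|\sigma(R_z^H)-s_*|=\tO(|R_z^H|^{-1/4}),\qquad\|Y_z^H-\sigma(R_z^H)y^*\|=\tO(|R_z^H|^{3/4}/n).
\end{equation}
We have $1-e^{-\sigma r}=\sigma\psi(\sigma,r)$ and $\sigma(R)=O(|R|/n)$. Also $|\partial_s\psi(s,r)|\le r^2/2$ for $s,r\ge0$. Since $R_z^H\subseteq R_z$, it follows from \eqref{eq:typical} that
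\begin{equation}\label{eq:factor}
1-e^{-Y_z^H(H)}=\sigma(R_z^H)\,\psi(s_*,y^*(H))+\tO(|R_z|^{3/4}/n).
\end{equation}

We next replace $\sigma(R_z^H)$ by $\sigma(R_z)$. In the unconditioned graph $G$, let $D=\bigcup_{k\in H}H_k$. No strong arc leaves $D$, and $R_z^D\subseteq R_z^H\subseteq R_z$. These three sets coincide unless $z\in D$ or some weak arc goes from $D$ to $R_z^D$. Given all strong arcs and the weak arcs with tail outside $D$, the latter event has probability at most $b|D||R_z^D|/n$. On $\mathcal G$ we have $|D|\le\ell^2$. When \eqref{eq:typical} holds for both $H$ and $\emptyset$, we also have $|\sigma(R_z)-\sigma(R_z^H)|=\tO(|R_z^D|^{-1/4})$. Since $0\le\sigma\le1$, we conclude that
\[
\E|\sigma(R_z)-\sigma(R_z^H)|\le\PP(z\in D)+O(n^{-3})+\tO\bigl(\E|R_z|^{3/4}/n\bigr).
\]

Sum this estimate and the expectation of \eqref{eq:factor} over $z\notin H$, using \eqref{eq:jensen}, $\E|D|\le b\ell$ and $\bar c\ge1$. The terms $z\in H$ contribute at most $\ell$ to $\Lambda$. So for $|H|\le\ell$, the expression in parentheses in \eqref{eq:cavity} equals
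\[
\Lambda\,\psi(s_*,y^*(H))+\tO(\bar c^{\,3/4}).
\]
Sets with $|H|>\ell$ have total probability $O(n^{-5})$, and for them both the parenthesis and $\Lambda\psi(s_*,y^*(H))$ are $O(n^2)$. Averaging over $H$ finishes the proof, because $\E\,\psi(s_*,y^*(H_i))=x_i^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
For $h\in(0,1]$ and $s=M_o(h)$, Lemma~\ref{lem:coupling} gives
\begin{equation}\label{eq:low}
c_i\ge\frac{\E[1-e^{-h|C_i|}]}h\ge\frac{x_i(s)}{u(s)}-O\Bigl(\frac1{h^3n}\Bigr).
\end{equation}

Suppose first that $u_*\le n^{-1/6}$, and take $h=n^{-1/3}$. By Lemma~\ref{lem:curve}, $u(s)\le u_*+O(\sqrt h)=O(n^{-1/6})$. So \eqref{eq:low} gives $\bar c=\Omega(n^{1/6})$. The error in Lemma~\ref{lem:large} is then $\bar c\cdot\tO(n^{-1/24})=O(c^*n^{-1/25})$.

Now suppose that $u_*>n^{-1/6}$, so that $s_*=0$. In this case take $\Lambda=1/u_*$. By Lemma~\ref{lem:coupling} and monotone convergence,
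\[
c_i\le\E Z_i=\lim_{h\downarrow0}M_i(h)/h=\Lambda x_i^*.
\]
For the other direction, $s=h/u(s)\le h/u_*$, so $x_i(s)=x_i^*+O(h/u_*)$ and $u(s)=u_*+O(h/u_*)$. Since $u_*=O(1)$, inequality \eqref{eq:low} yields
\[
c_i\ge\Lambda x_i^*\Bigl(1-O\Bigl(\frac h{u_*^2}+\frac{u_*}{h^3n}\Bigr)\Bigr).
\]
For $h=u_*^{3/4}n^{-1/4}$, both fractions equal $u_*^{-5/4}n^{-1/4}\le n^{-1/24}$. This gives $\Lambda=O(c^*)$ and the claimed estimate. In the first case, $\Lambda=O(c^*)$ follows from the estimate at $i=o$.
\end{proof}

\section{The proof of Proposition~\ref{prop:ext}}\label{app:ext}

We use two classical facts \cite{DL}. The first is Bernstein's approximation theorem. If a function is holomorphic and $O(1)$ in an $\Omega(1)$-neighborhood of a real interval of length $O(1)$, then on that interval it is within $O(e^{-\Omega(d)})$ of a polynomial of degree at most $d$. The second is Markov's inequality. A polynomial $P$ of degree at most $d$ satisfies $\sup_{I'}|P'|\le2d^2|I'|^{-1}\sup_{I'}|P|$ on any interval $I'$.

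The implied constants below do not depend on $L$, which we take to be large. Let $\eta_0=J^2\varepsilon+e^{-d/L}$, so that $\eta_0\le1/(LJ)$. Let $s_j=M_o(h_j)$ and $I'=[s_*-1/J,\,s_++1/J]$. For large $L$, the interval $I'$ lies within $\delta/2$ of the interval $I$ of Lemma~\ref{lem:curve}.

\paragraph{Step 1: the data.} Since $Z_o\ge1$, we have $s_j\ge1-e^{-h_j}\ge1/(2J^2)$. Hence $\varepsilon\le2\eta_0s_j$, and all the $\wh s_j$ lie in $I'$. The functions $u$ and $x_i$ are bounded and Lipschitz on $I'$, so
\[
h_j/\wh s_j=u(\wh s_j)+O(\eta_0),\qquad\wh m_j/\wh s_j=x_i(\wh s_j)+O(\eta_0).
\]
The numbers $\sqrt{h_j}$ are equally spaced. By claim 3 of Lemma~\ref{lem:curve}, every point of $I'$ is therefore within $O(1/J)$ of some $\wh s_j$.

\paragraph{Step 2: the fits.} Bernstein's theorem gives a polynomial $U_0$ of degree at most $d$ with $\sup_{I'}|U_0-u|=O(\eta_0)$. It fits the data within $O(\eta_0)$, and so does the minimizer $U$. Thus $P=U-U_0$ is $O(\eta_0)$ at every $\wh s_j$. Since $|I'|=\Omega(1)$, Markov's inequality gives
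\[
\sup_{I'}|P|\le O(\eta_0)+O(d^2/J)\sup_{I'}|P|.
\]
For large $L$, the factor $O(d^2/J)$ is at most $1/2$. The same argument applies to $X$. Hence
\begin{equation}\label{eq:fit}
\sup_{I'}|U-u|+\sup_{I'}|X-x_i|=O(\eta_0).
\end{equation}

\paragraph{Step 3: the endpoint.} We have $u'=\Omega(1)$ on $I'$. By \eqref{eq:fit}, we can choose $\rho=O(\eta_0)$ with $\rho\ge\eta_0$ such that
\[
U(s)>u_*\quad\text{for }s\in I',\ s\ge s_*+\rho,\qquad\text{and}\qquad U(s_*-\rho)<u_*.
\]
Here $\rho\le1/J$ for large $L$, so $s_*-\rho\in I'$. Since $u_*\ge0$, the first inequality gives $\wh s\le s_*+\rho$.

If $s_*\le\rho$, then $\wh s\ge0\ge s_*-\rho$. Otherwise $s_*>0$, so $u_*=0$ and $U(s_*-\rho)<0$. As $0<s_*-\rho\le s_1-\varepsilon\le\wh s_1$, we again get $\wh s\ge s_*-\rho$.

Thus $\wh s\in I'$ and $|\wh s-s_*|=O(\eta_0)$. By \eqref{eq:fit} and the Lipschitz bound on $x_i$, we have $|X(\wh s)-x_i^*|=O(\eta_0)$. This is at most $LJ\eta_0=\eta$ for large $L$. \qed

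\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A block model.} Take no strong ties and four communities of $n/4$ nodes each. For $i$ in community $k$ and $j$ in community $l$, let $w_{ij}=4Q_{kl}/n$, where
\[
Q=\frac1{40}\begin{pmatrix}5&5&2&1\\5&5&1&2\\2&1&1+\theta&1\\1&2&1&1-\theta\end{pmatrix},\qquad0<|\theta|\le\frac12.
\]
This network is $20$-admissible. The law of $Z_i$ depends only on the community of $i$, and not on $n$. By Lemma~\ref{lem:coupling} and dominated convergence, the influence of a node in community $k$ tends to $z_k$ as $n\to\infty$, where $z=\one+Qz$.

The row sums of $Q$ give $1\le z_k\le40/27$. Hence $z_1,z_2\ge1+13/40$ and $z_3,z_4\le1+11/54$. So communities 3 and 4 are worse than both others by more than $1/10$. Subtracting rows gives
\[
40(z_1-z_2)=z_3-z_4,\qquad40(z_3-z_4)=z_1-z_2+\theta(z_3+z_4).
\]
Thus $z_1-z_2=\theta(z_3+z_4)/1599$, which has the sign of $\theta$ and absolute value more than $|\theta|/800$. We take $n$ so large that these gaps also hold for the true influences. Since $\alpha<1/4$, we have $c^*_\alpha=c^*=\Theta(1)$, and no round has negative regret.

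\paragraph{Degree feedback.} Let $\theta=1/2$, and permute the labels within the union of communities 1 and 2 uniformly at random. All nodes of this union have the same degree distribution. So the learner's choices are independent of the permutation, and each choice lies in community 1 with probability at most $1/2$. For some permutation the regret is $\Omega(T)$.

\paragraph{Neighbor feedback and full feedback.} We compare $\theta=\vartheta$ with $\theta=-\vartheta$. Let $\PP_+$ and $\PP_-$ be the two laws of the history, and let $\mathcal D$ be the Kullback--Leibler divergence $\mathrm{KL}(\PP_+\|\PP_-)$. Let $E$ be the event that community 1 is played at most $T/2$ times. The Bretagnolle--Huber inequality \cite{LS} gives $\PP_+(E)+\PP_-(E^c)\ge e^{-\mathcal D}/2$. So in one of the two networks the regret is $\Omega(\vartheta Te^{-\mathcal D})$.

The out-neighborhood of a node in community 1 or 2 has the same law in both networks. For a node in community 3 or 4, the two laws have divergence $O(\vartheta^2)$.

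With neighbor feedback, the chain rule gives $\mathcal D=O(\vartheta^2\,\E_+N)$, where $N$ counts the plays in communities 3 and 4. Take $\vartheta=T^{-1/3}/2$. If $\E_+N\ge T^{2/3}$, these plays alone cause regret $\Omega(T^{2/3})$. Otherwise $\mathcal D=O(1)$, and the bound above is $\Omega(T^{2/3})$.

The whole set $C_{A_t}$ is determined by revealing the out-neighborhoods of its members one at a time. Their expected number is $O(1)$, so with full feedback $\mathcal D=O(\vartheta^2T)$. Taking $\vartheta=T^{-1/2}/2$ gives regret $\Omega(\sqrt T)$.

\paragraph{Censored feedback.} Let $w_{ij}=1/(6n)$ for all $i,j$. Arrange half of the nodes in cycles of length $K$ and the other half in cycles of length $2K$. Let $q_{ij}=1/2$ for neighbors on a cycle, and $q_{ij}=0$ otherwise. The size $|H_i|$ is dominated by one plus the sum of two independent geometric variables of mean one. So $\E|H_i|\le3$, and the network is $20$-admissible.

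For $k<K$, we have $\PP(|H_i|=k)=k2^{-k-1}$ on both kinds of cycle. Since the weak ties are uniform, the law $\nu$ of $\min(Z_i,K)$ is therefore the same for all nodes. On the other hand, $\E Z_i$ is a fixed finite multiple of $\E|H_i|$. On the long cycles, $\E|H_i|$ is larger by at least $\PP(|H_i|>K)\ge2^{-K}$. By Lemma~\ref{lem:coupling} and dominated convergence, as $n\to\infty$ each play on a short cycle costs at least $(2^{-K}/3-o(1))c^*$.

Label the nodes uniformly at random. By Lemma~\ref{lem:coupling}, with probability $1-o(1)$ the $T$ observations can be coupled to agree with independent draws from $\nu$. A learner that receives those draws makes choices independent of the labeling, so each choice lies on a short cycle with probability $1/2$. For large $n$ and some labeling, the regret is at least $2^{-K}c^*T/7$. \qed

\end{document}
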